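# A short proof of the $O(1/t)$ ergodic convergence rate of the projection and contraction methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Cai, Gu and He proved that two projection and contraction methods for monotone variational inequalities have an $O(1/t)$ ergodic convergence rate, provided that the relaxation factor lies in $(0,2]$ and the step sizes stay bounded away from zero. Their analysis makes a separate estimate for each method. We show that the longer of the two estimates follows from the shorter. Completing a square settles the first method and, at the same time, bounds a certain quadratic function from below on the feasible set. The second method minimizes that function, so it inherits the bound. This gives a self-contained proof of the theorem with the original averages and constant. The contraction inequalities of both methods are special cases of the same lemma.

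**Keywords** Variational inequality · Projection and contraction method · Ergodic convergence rate

## 1 Introduction

Given a nonempty closed convex set $\Omega\subseteq R^n$ and a mapping $F:R^n\to R^n$, consider the variational inequality

$$
u^*\in\Omega,\qquad (u-u^*)^TF(u^*)\ge 0,\quad \forall u\in\Omega. \tag{1.1}
$$

The mapping is always assumed to be monotone, that is, $(u-v)^T(F(u)-F(v))\ge0$ for all $u,v$. Lipschitz continuity and the existence of a solution are assumed only where we say so.

Like the extragradient method of Korpelevich [9], the projection and contraction (PC) methods [5, 7, 8, 12, 13] start an iteration by choosing $\beta_k>0$ and computing the *predictor*

$$
\tilde u^k=P_\Omega[u^k-\beta_kF(u^k)]. \tag{1.2}
$$

The predictor determines two *geminate directions* and a step length:

$$
d^k=u^k-\tilde u^k-\beta_k\big(F(u^k)-F(\tilde u^k)\big),\qquad
g^k=\beta_kF(\tilde u^k),\qquad
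\varrho_k=\frac{(u^k-\tilde u^k)^Td^k}{\|d^k\|^2}. \tag{1.3}
$$

For a relaxation factor $\gamma>0$, the next iterate $u^{k+1}$ is one of the two *correctors*

$$
\text{(PC Method I)}\qquad u_I^{k+1}=u^k-\gamma\varrho_kd^k, \tag{1.4}
$$

$$
\text{(PC Method II)}\qquad u_{II}^{k+1}=P_\Omega[u^k-\gamma\varrho_kg^k]. \tag{1.5}
$$

For continuous monotone $F$, a point $\tilde u\in\Omega$ solves (1.1) exactly when $(\tilde u-u)^TF(u)\le0$ for all $u\in\Omega$ (see [4, p. 159]). Upper bounds on this inner product therefore measure accuracy. Nemirovski [10] obtained an $O(1/t)$ bound of this kind for the extragradient method with Lipschitz continuous $F$. Cai, Gu and He [1, Theorem 5.1] obtained one for a weighted average of the predictors of either PC method, when $\gamma\in(0,2]$ and $\beta_k,\varrho_k$ are bounded away from zero.

Several later papers are related. He [6] extends the rate to a framework that includes splitting methods. Dong, Jiang and Gibali [3] replace $\Omega$ in (1.5) by a half-space. Nesterov [11] gives a short analysis of a reduced-gradient method which, in the present setting, moves along $d^k$ with $\gamma=1$. Yoon et al. [14] study the step length $\varrho_k$ for $\Omega=R^n$, where the two directions coincide.

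The difficult part of the theorem is Method II, because it moves along $g^k$ with a step length computed from $d^k$. In [1], and in the contraction analysis of [3], this mismatch is handled by a dedicated calculation of cross terms. We avoid that calculation by means of one observation: *the estimate for Method I holds at every point of $\Omega$, and the corrector of Method II is such a point.*

The remaining ingredients are known. The estimate for Method I is the usual one for a relaxed projection onto a half-space; see [1, Lemma 5.1] and [11, Theorem 1]. The growth of a proximal objective away from its minimizer is the three-point property; see [2]. Nemirovski [10] showed that a sign condition on the minimum of this objective yields an ergodic bound. Our contribution is to see that Method I supplies this sign condition for Method II with no further computation. Every ingredient is proved below.

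Section 2 records the projection inequality and the step-size conditions. Section 3 proves the only lemma, and Sect. 4 derives the rate. Section 5 compares the argument with earlier ones, and Sect. 6 concludes. We write $\|\cdot\|$ for the Euclidean norm and $P_\Omega$ for the Euclidean projection onto $\Omega$.

## 2 Preliminaries

For $v\in R^n$, the first-order optimality condition for the nearest point $P_\Omega(v)$ reads

$$
(v-P_\Omega(v))^T(u-P_\Omega(v))\le0,\quad\forall u\in\Omega. \tag{2.1}
$$

By the law of cosines, this is the same as

$$
\|u-v\|^2\ge\|u-P_\Omega(v)\|^2+\|P_\Omega(v)-v\|^2,\quad\forall u\in\Omega. \tag{2.2}
$$

**Definition 2.1** (Step-size conditions of [1]) The step size $\beta_k$ is *admissible* with constants $c_1,c_2>0$ if

$$
(u^k-\tilde u^k)^Td^k\ge c_1\|u^k-\tilde u^k\|^2\qquad\text{and}\qquad \varrho_k\ge c_2. \tag{2.3}
$$

If $\tilde u^k=u^k$, then $u^k$ solves (1.1) by (2.1), and the method stops. As in [1], we consider iterations at which this does not happen. For these, (2.3) implies

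$$
d^k\ne0\qquad\text{and}\qquad\varrho_k>0. \tag{2.4}
$$

The lemma and the main theorem need only (2.4).

## 3 The two correctors and the contraction property

We compare the correctors through the quadratic function

$$
Q_k(u)=\|u-u^k\|^2+2\gamma\varrho_k(u-\tilde u^k)^Tg^k. \tag{3.1}
$$

**Lemma 3.1** *Let $u^k\in R^n$ and $\gamma>0$, and assume (2.4). Put $q_k=\gamma(2-\gamma)\varrho_k^2\|d^k\|^2$. Then either corrector satisfies*

$$
Q_k(u)\ge\|u-u^{k+1}\|^2+q_k,\quad\forall u\in\Omega. \tag{3.2}
$$

*Proof* Let $u\in\Omega$. Since $u^k-\beta_kF(u^k)-\tilde u^k=d^k-g^k$, inequality (2.1) for the predictor says that $(u-\tilde u^k)^Tg^k\ge(u-\tilde u^k)^Td^k$. Together with $(u^k-\tilde u^k)^Td^k=\varrho_k\|d^k\|^2$, this gives

$$
\begin{aligned}
Q_k(u)&\ge\|u-u^k\|^2+2\gamma\varrho_k(u-u^k)^Td^k+2\gamma\varrho_k^2\|d^k\|^2\\
&=\|u-u_I^{k+1}\|^2+q_k,
\end{aligned}\tag{3.3}
$$

which is the assertion for Method I.

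For $v=u^k-\gamma\varrho_kg^k$, the function $Q_k$ differs from $\|\cdot-v\|^2$ by a constant, and $P_\Omega(v)=u_{II}^{k+1}$. Thus (2.2) reads

$$
Q_k(u)\ge\|u-u_{II}^{k+1}\|^2+Q_k(u_{II}^{k+1}). \tag{3.4}
$$

Since $u_{II}^{k+1}\in\Omega$, the last term is at least $q_k$ by (3.3). $\square$

The lemma also contains the contraction theorem [1, Theorem 4.1], including its extra term in favor of Method II. This consequence is not used in the proof of the main theorem.

**Corollary 3.2** *Under the assumptions of Lemma 3.1, every solution $u^*$ of (1.1) satisfies*

$$
\|u^k-u^*\|^2\ge\|u_I^{k+1}-u^*\|^2+q_k, \tag{3.5}
$$

$$
\|u^k-u^*\|^2\ge\|u_{II}^{k+1}-u^*\|^2+q_k+\|u_{II}^{k+1}-u_I^{k+1}\|^2. \tag{3.6}
$$

*Proof* Monotonicity and (1.1) give $(u^*-\tilde u^k)^TF(\tilde u^k)\le(u^*-\tilde u^k)^TF(u^*)\le0$. Hence $Q_k(u^*)\le\|u^k-u^*\|^2$. Now take $u=u^*$ in (3.3) and (3.4), and bound $Q_k(u_{II}^{k+1})$ by (3.3). $\square$

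## 4 Convergence rate of the PC methods

### 4.1 The main theorem

The following statement is Theorem 5.1 of [1], with (2.3) relaxed to (2.4).

**Theorem 4.1** *Let $F$ be monotone, $u^0\in R^n$ and $\gamma\in(0,2]$. Run PC Method I or II, and assume (2.4) for $k=0,\dots,t$. Set*

$$
\Upsilon_t=\sum_{k=0}^t\varrho_k\beta_k,\qquad
\tilde u_t=\frac1{\Upsilon_t}\sum_{k=0}^t\varrho_k\beta_k\tilde u^k.
$$

*Then $\tilde u_t\in\Omega$ and*

$$
(\tilde u_t-u)^TF(u)\le\frac{\|u-u^0\|^2}{2\gamma\Upsilon_t},\quad\forall u\in\Omega. \tag{4.1}
$$

*Proof* The point $\tilde u_t$ is a convex combination of points of $\Omega$. For $u\in\Omega$, apply monotonicity and then Lemma 3.1, in which $q_k\ge0$:

$$
2\gamma\varrho_k\beta_k(\tilde u^k-u)^TF(u)\le\|u-u^k\|^2-Q_k(u)\le\|u-u^k\|^2-\|u-u^{k+1}\|^2 .
$$

Sum over $k=0,\dots,t$ and divide by $2\gamma\Upsilon_t$. $\square$

### 4.2 Iteration counts

Accuracy is measured in [1] both on a fixed bounded set and on the unit ball around the output. The second set moves with $t$, so we include a bound on its location that is also valid at $\gamma=2$.

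**Corollary 4.2** *In the setting of Theorem 4.1, assume that (2.3) holds and $\beta_k\ge\beta_L>0$ for every $k$. Let $D,\epsilon>0$ and*

$$
t\ge\left\lceil\frac{D^2}{2\gamma c_2\beta_L\epsilon}\right\rceil. \tag{4.2}
$$

(i) *Every $u\in\Omega$ with $\|u-u^0\|\le D$ satisfies $(\tilde u_t-u)^TF(u)\le\epsilon$.*

(ii) *If (1.1) has a solution $u^*$ and $D\ge1+\big(2+(c_1c_2)^{-1/2}\big)\|u^0-u^*\|$, the same holds for every $u\in\Omega$ with $\|u-\tilde u_t\|\le1$.*

*Proof* Part (i) follows from (4.1) because $\Upsilon_t\ge(t+1)c_2\beta_L$.

For (ii), put $r=\|u^0-u^*\|$. Corollary 3.2 gives $\|u^k-u^*\|\le r$ for all $k$. Once $u^k$ and $\beta_k$ are fixed, (3.5) holds for every positive relaxation factor. Using it with the factor $1$, together with (2.3), we get

$$
c_1c_2\|u^k-\tilde u^k\|^2\le\varrho_k^2\|d^k\|^2\le\|u^k-u^*\|^2\le r^2 .
$$

Hence every $\tilde u^k$ lies within distance $\big(2+(c_1c_2)^{-1/2}\big)r\le D-1$ of $u^0$. So does their average $\tilde u_t$, and (i) applies. $\square$

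As noted in [1], Lipschitz continuity provides admissible step sizes. Let $F$ have Lipschitz constant $L>0$, fix $\nu\in(0,1)$, and write $e=u^k-\tilde u^k$. Every $\beta_k\le\nu/L$ satisfies the usual line-search test $\|e-d^k\|\le\nu\|e\|$. Any step size that passes this test satisfies

$$
e^Td^k\ge(1-\nu)\|e\|^2,\qquad 2e^Td^k-\|d^k\|^2=\|e\|^2-\|e-d^k\|^2\ge0,
$$

so (2.3) holds with $c_1=1-\nu$ and $c_2=1/2$. For $\beta_k\equiv\nu/L$, the count (4.2) becomes $\lceil LD^2/(\gamma\nu\epsilon)\rceil$. This is the $O(L/\epsilon)$ complexity stated in [1].

## 5 Comparison with earlier proofs

*The original proof.* In [1], inequality (3.2) is proved twice. Lemma 5.1 there treats Method I by a four-point identity and the expansion of a square. Lemma 5.2 starts afresh for Method II and splits the inner product at $u^{k+1}$. One part is estimated by the predictor inequality, the formula for $\varrho_k$ and Young's inequality, and the other by the projection inequality and a polarization identity. The contraction theorem is proved by two further calculations.

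Here the predictor inequality and the formula for $\varrho_k$ are each used once, in (3.3). The treatment of Method II involves neither $d^k$ nor the formula for $\varrho_k$, and it estimates no cross term. It also explains why the two directions can share a step length: if any point satisfies (3.2) in place of $u^{k+1}$, then so does the minimizer of $Q_k$ over $\Omega$.

*The prox-method.* In our notation, the Euclidean form of Nemirovski's condition for accepting a step [10] is $Q_k(u_{II}^{k+1})\ge0$. He verifies it by a Lipschitz estimate when the prediction and correction steps are equal, which corresponds to $\gamma\varrho_k=1$. That verification does not cover the PC step lengths. Inequality (3.3) gives the condition for every $\gamma\in(0,2]$.

*Other correctors.* The argument of [11, Theorem 1] is comparable in length to (3.3), but it applies to the step $P_\Omega[u^k-\varrho_kd^k]$ and does not treat Method II. The proof of [3, Lemma 3.3] treats the step $P_{T_k}[u^k-\gamma\varrho_kg^k]$, where

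$$
T_k=\{u\in R^n:(u-\tilde u^k)^T(g^k-d^k)\ge0\}\supseteq\Omega,
$$

by a cross-term calculation like the one in [1].

The proof of Lemma 3.1 covers both of these steps. For the first, (3.2) follows from (3.3) with $\gamma=1$, since by (2.2) projecting $u_I^{k+1}$ onto $\Omega$ does not increase its distance to any $u\in\Omega$. For the second, (3.3) holds on all of $T_k$ by the definition of that set, so the proof applies with $T_k$ in place of $\Omega$.

## 6 Conclusions

For monotone $F$, positive step lengths and $\gamma\in(0,2]$, the ergodic estimate of Cai, Gu and He follows from the completed square (3.3), the projection inequality (3.4) and a telescoping sum. It gives the $O(1/t)$ rate when $\beta_k$ and $\varrho_k$ are bounded away from zero. The theorem is theirs; the simplification is that the estimate for Method II is deduced from the estimate for Method I.
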